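\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{How to Clear Markets when Each Price Sees Only Its Own Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical problem of equilibrium theory is to find a rule for adjusting prices that works in every economy. Known rules in which each price responds only to its own market need strong restrictions on demand. Known universal rules pool information from all markets, and Saari and Simon showed that rules based on current data need nearly the whole Jacobian of excess demand. We show that a short memory of one's own market is enough. In our mechanism, Extrapolated T\^atonnement, each of $N$ markets adjusts its price for $2(N-1)$ periods and then jumps to a steady state predicted from its own observations. Every regular equilibrium of every smooth economy is asymptotically stable under this rule. With random restarts, prices converge almost surely from every starting point in every economy that has a regular equilibrium. Near equilibrium, accuracy $\e$ takes $O(N\log\log(1/\e))$ periods, and we prove that this is optimal among decentralized mechanisms up to a constant factor.
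\end{abstract}

\section{INTRODUCTION}
The usual explanation of how markets clear is t\^atonnement: the price of a good rises when demand exceeds supply and falls otherwise. Its appeal is that it is decentralized. Whoever sets the price of wheat needs to watch only the market for wheat.

The explanation fails in general. For example, \citet{Scarf1960} gave an economy with three goods in which prices circle the unique equilibrium forever. A change in one price shifts the demand for the other goods, their prices respond, and the response undoes the original correction. Since aggregate excess demand is essentially arbitrary \citep{Debreu1974}, consumer rationality does not exclude such behavior. Convergence can be restored by a central auctioneer who runs a form of Newton's method \citep{Smale1976}, but then nothing is decentralized.

Formally, the question is whether one mechanism can be both \emph{decentralized}, so that each price depends only on the history of its own market, and \emph{universal}, so that it works in all regular economies. Following \citet{SaariSimon1978}, one can ask this locally (every regular equilibrium should be stable) or globally (prices should reach some equilibrium). We answer both versions affirmatively.

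\subsection{Our Contributions}
Our starting point is an idea of \citet{Izzo2021} from performative prediction. Their learner faces a population that reacts gradually. It estimates the local linear dynamics from a short stretch of its trajectory and computes the long-run response, so that waiting is simulated. To a single market, the other markets are such a population. There are two obstacles to using the idea here. The state of this population is hidden, and actual waiting may never lead to a steady state. We show that waiting can be simulated anyway, from one scalar time series and without identifying the dynamics. This gives the following results.
\begin{itemize}
\item A deterministic, continuous, decentralized rule with memory $O(N)$ stabilizes every regular equilibrium. The error decays doubly exponentially, and the rule tolerates observation errors (Theorem~\ref{thm:local}).
\item With restarts, the rule converges globally and keeps its local stability (Theorem~\ref{thm:global}).
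\item No decentralized mechanism is faster by more than a constant factor, even with randomization and unlimited memory (Theorem~\ref{thm:lower}).
\item With a small step size, stability persists when demand itself reacts gradually through a hidden state (Theorem~\ref{thm:gradual}).
\end{itemize}
We know of no earlier decentralized price mechanism that is universal in either sense.

\subsection{Related Work}
Decentralized price adjustment is known to converge in special classes of economies. These include gross substitutes \citep{ABH1959, ColeFleischer2008} and Fisher markets in which t\^atonnement is a descent method \citep{CCD2013}. \citet{Goktas2025} analyze an extragradient variant through a variational inequality condition. Universal processes were given by \citet{Smale1976}, \citet{LaanTalman1987}, \citet{Kamiya1990}, \citet{BalaKiefer1994} and \citet{Herings1997}. All of these use information from many markets to move one price.

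On the negative side, \citet{SaariSimon1978} proved that a universal mechanism driven by the current excess demands and their derivatives needs nearly all of those derivatives. \citet{Saari1985} ruled out global convergence for a class of deterministic iterations that use a fixed finite amount of information. \citet{PY2010} showed that no mechanism clears every economy approximately in polynomial time. Our results are consistent with these. Our local rule uses memory, our global rule also uses randomness and a counter, and we claim no polynomial bound on the time to approach an equilibrium.

The analogous question for games concerns uncoupled dynamics \citep{HartMasColell2003}. \citet{ToonsiShamma2023, ToonsiShamma2025} show that each regular completely mixed equilibrium is stabilized by some dynamics with memory, designed for that game. They also show, by linearizing the dynamics, that no single choice in their class works for all games. Our rule is continuous but is not smooth at its rest points, and one choice serves all games of a given size. Our restarts are modeled on regret testing \citep{FosterYoung2006, GermanoLugosi2007}, which finds equilibria by random search.

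The closest technical work is on extrapolation. Predicting the limit of a sequence from a fitted recurrence goes back to \citet{Shanks1955}. Restarted extrapolation, including its coordinatewise form, has long been used for nonlinear equations, with quadratic convergence under nondegeneracy conditions on the iterates \citep{Gekeler1972, Skelboe1980, SFS1987}. \citet{Sundaram2007} and \citet{Yuan2013} observed that a node in an exactly linear consensus network can compute its limit from its own history. We take the penalty on the weights from \citet{Scieur2016} and the constraint on their norm from \citet{Barre2022}, who both fit one set of weights to the whole vector of iterates. What we add is an error bound for nonlinear, possibly unstable dynamics in which each coordinate fits its own weights, with no nondegeneracy condition on the iterates and no problem-dependent tuning.

\section{PROBLEM SETUP} \label{sec:setup}
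An economy with $N\ge2$ goods is described by its excess demand function $z:\R^N_{>0}\to\R^N$. We work with log prices $x=\log p$ and write $F(x)=z(e^x)$. An \emph{equilibrium} is a point $x^*$ with $F(x^*)=0$. It is \emph{regular} if $DF(x^*)$ has rank $N-1$. For almost all endowments, every equilibrium of a smooth exchange economy is regular \citep{Debreu1970}. Only relative prices matter, so we measure errors by
$$\dist(x,x^*)=\min_{\alpha\in\R}\|x-x^*-\alpha\one\|.$$
Norms are Euclidean unless marked otherwise.

In period $t=0,1,\ldots$, market $i$ posts $x_i(t)$ and observes the single number $F_i(x(t))$. A mechanism is \emph{decentralized} if $x_i(t+1)$ is a measurable function of $t$, the history $(x_i(s),F_i(x(s)))_{s\le t}$ and a random seed. This function may not depend on the economy. In our mechanisms all markets follow the same rule, and they share only the calendar $t$ and an integer $m\ge N-1$.

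\subsection{Why is the Decentralized Case More Challenging?}
An auctioneer can estimate $DF$ by finite differences and solve a linear system. Market $i$ sees one equation of that system, while its equilibrium price depends on all of them. It does not even see the other prices that enter its own equation. Moreover, its observations need not reveal the dynamics. Some modes may be invisible in market $i$, and others may be as faint as the nonlinear terms caused by other markets. The market cannot tell which case it is in, because it does not know how far the others are from equilibrium.

\section{EXTRAPOLATED T\^ATONNEMENT} \label{sec:alg}
Time is divided into cycles of $2m$ periods. In each cycle, a market follows ordinary t\^atonnement and then replaces its price by an affine combination of the prices it posted. For $s>0$ define
$$b(s)=\exp\sqrt{\max\{0,\log(1/s)\}},\qquad \phi(s)=s\,b(s),$$
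and set $\phi(0)=0$. As $s\to0$, we have $b(s)\to\infty$ and $\phi(s)=s^{1-o(1)}$. Superscripts on $y$ and $f$ below index periods within a cycle.

\begin{algorithm}[h!]
\caption{Predicting the steady state of one price} \label{alg:extrap}
\begin{algorithmic}
\Procedure{Extrapolate}{$y^0,\ldots,y^{2m}$}
\State $f^j\gets y^{j+1}-y^j$ for $0\le j<2m$, and $s\gets\max_j|f^j|$
\State \textbf{if} $s=0$ \textbf{then return} $y^0$
\State $\Hk\gets(f^{j+l})_{0\le j<m,\ 0\le l\le m}$
\State $c\gets\argmin\big\{\|\Hk c\|^2+s^4\|c\|^2 \ :\ c\in\R^{m+1},\ \sum_l c_l=1,\ \|c\|\le b(s)\big\}$
\State\Return $\sum_{l=0}^m c_l y^l$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h!]
\caption{Extrapolated T\^atonnement (ET): one cycle in one market} \label{alg:et}
\begin{algorithmic}
\Require Window $m$, current log price $y$
\State $y^0\gets y$
\For{$j=0,\ldots,2m-1$}
\State Post $y^j$, observe own excess demand $f^j$, and set $y^{j+1}\gets y^j+f^j$
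\EndFor
\State $y\gets\textsc{Extrapolate}(y^0,\ldots,y^{2m})$
\end{algorithmic}
\end{algorithm}

Near an equilibrium, the deviations of all prices approximately obey one linear recurrence. Its normalized coefficients form weights that cancel the deviations. The least squares problem looks for weights that cancel the observed excess demands, which is the part of this property that a market can check. The cap $b(s)$ stops a market from amplifying a signal that consists only of nonlinear terms. It loosens as excess demand shrinks, so it eventually admits the correct weights in any economy. Appendix~\ref{app:derivation} gives the derivation.

The output $y^+$ of Algorithm~\ref{alg:extrap} satisfies
\begin{equation} \label{eq:jump}
|y^+-y^0|=\Big|\sum_l c_l(y^l-y^0)\Big|\le m\sqrt{m+1}\,\phi(s).
\end{equation}
It is a continuous function of the data. For $s>0$ this holds because a strictly convex function is minimized over a continuously varying ball in a hyperplane, and at $s=0$ it follows from \eqref{eq:jump}.

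For global convergence we append $m+1$ check periods to each cycle (Algorithm~\ref{alg:etr}). A market that has made too little progress posts a prohibitively high price. This disturbs the other markets until all of them start over.

\begin{algorithm}[h!]
\caption{ET with restarts (ETR), in one market} \label{alg:etr}
\begin{algorithmic}
\Require Window $m$, initial log price $y$
\State $\tau\gets1$
\For{$k=1,2,\ldots$}
\State Update $y$ by Algorithm~\ref{alg:et}, clipping each observation to $[-1,1]$
\State $\mathit{alarmed}\gets$ false
\For{$m+1$ periods}
\State Post the log price $k^2$ if $\mathit{alarmed}$, and $y$ otherwise
\State Observe own excess demand $f$; if $|f|>\tau$, set $\mathit{alarmed}\gets$ true
\EndFor
\If{$\mathit{alarmed}$}
\State $y\gets$ an independent standard Gaussian, clipped to $[-k,k]$; \ $\tau\gets1$
\Else
\State $\tau\gets\tau/2$
\EndIf
\EndFor
\end{algorithmic}
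\end{algorithm}

\subsection{Demand that Reacts Gradually} \label{sec:gradual}
Consumers may also take time to respond, as the population of \citet{Izzo2021} does. To model this, fix the price of one good and let $x\in\R^{N-1}$ collect the other log prices. Let $\mu\in\R^d$ be a state, such as habits, which no market observes. The excess demands in period $t$ are $G(x(t),\mu(t))\in\R^{N-1}$, and the state moves by $\mu(t+1)=M(x(t),\mu(t))$. In this setting each market runs ET with its observations multiplied by a step size $\eta$. No periods are spent waiting for $\mu$ to settle.

\section{THEORETICAL GUARANTEES} \label{sec:theory}
We use the standard properties of a smooth excess demand function.
\begin{enumerate}
\item $z(\lambda p)=z(p)$ for all $\lambda>0$, and $p^\top z(p)=0$. \label{as:walras}
\item $z$ is differentiable, with a locally Lipschitz derivative. \label{as:smooth}
\item $z$ is bounded below, and $\max_i z_i(p)\to\infty$ whenever $p$ tends to a nonzero vector with a zero coordinate. \label{as:boundary}
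\end{enumerate}
No substitutability, monotonicity or uniqueness is assumed. Constants may depend on the economy, the equilibrium and $m$, except in Theorem~\ref{thm:lower}. Our main result is the following.

\begin{theorem} \label{thm:local}
Let Assumptions~\ref{as:walras} and \ref{as:smooth} hold, let $m\ge N-1$, and let $x^*$ be any regular equilibrium. There are $r_0,\delta_0,C>0$ such that the following holds for ET whenever $r=\dist(x(0),x^*)\le r_0$. Write $k=\lfloor t/(2m)\rfloor$.
\begin{enumerate}
\item[(a)] The prices converge to a point of $x^*+\R\one$, and for all $t$,
$$\dist(x(t),x^*)\le C\min\big\{r,\ r^{2^{k-1}}\big\}.$$
\item[(b)] If the vector of observations in each period has an arbitrary error of norm at most $\delta\le\delta_0$, then $\dist(x(t),x^*)\le C(2^{-k}r+\phi(\delta))$ for all $t$.
\end{enumerate}
The same bounds hold, with $\|x-x^*\|$ in place of $\dist(x,x^*)$, for any map $F:\R^D\to\R^D$ with $D\le m$ and locally Lipschitz derivative, at any zero where $DF$ is invertible.
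\end{theorem}

The last sentence covers games in which each player observes only the gradient of her own payoff. There ET stabilizes every interior Nash equilibrium at which the stacked gradients have an invertible Jacobian. Part (b) shows that the rule does not rely on messages hidden in the low-order digits of prices. We turn next to global convergence.

\begin{theorem} \label{thm:global}
Let Assumptions~\ref{as:walras}--\ref{as:boundary} hold, let $m\ge N-1$, and suppose that at least one equilibrium is regular. From any initial prices, ETR almost surely restarts finitely often and converges to an equilibrium $x^\infty$. If $x^\infty$ is regular, then $\dist(x(t),x^\infty)\le\exp(-c\,2^{t/(3m+1)})$ for some random $c>0$ and all large $t$. In addition, Theorem~\ref{thm:local}(a) holds for ETR with $3m+1$ in place of $2m$.
\end{theorem}

With $m=N-1$, the number of correct digits under ET doubles about every $2N$ periods. A doubling time proportional to $N$ is unavoidable.

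\begin{theorem} \label{thm:lower}
Let $N\ge2$, $n=\lfloor N/2\rfloor$ and $\gamma\in(0,1)$. Fix any initial prices and any decentralized mechanism, possibly with a shared random seed. There is a $C^2$ excess demand function satisfying Assumptions~\ref{as:walras}--\ref{as:boundary}, whose equilibrium $x^*$ is regular and unique up to adding multiples of $\one$, such that with probability at least $1-\gamma$,
$$\dist(x(t),x^*)\ge\exp\big(-C\,2^{t/n}\big)\qquad\text{for all }t\ge0.$$
Here $C$ depends only on $N$ and $\gamma$.
\end{theorem}

Thus the optimal number of periods for accuracy $\e$ is $\Theta(N\log\log(1/\e))$ as $\e\to0$. An auctioneer who reuses finite-difference Jacobians needs only $O((N/\log N)\log\log(1/\e))$ periods \citep{Brent1973}, so decentralization has a provable cost. Our last theorem concerns the setting of Section~\ref{sec:gradual}, with $\partial_i$ denoting the derivative in the $i$-th argument.

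\begin{theorem} \label{thm:gradual}
Let $G$ and $M$ have locally Lipschitz derivatives, with $G(x^*,\mu^*)=0$ and $M(x^*,\mu^*)=\mu^*$. Suppose that at this point $\|\partial_2M\|<1$ and the long-run Jacobian
$$\partial_1G+\partial_2G\,(I-\partial_2M)^{-1}\partial_1M$$
is invertible. If $m\ge N-1+d$, then for every sufficiently small $\eta>0$ the point $(x^*,\mu^*)$ is locally exponentially stable under ET.
\end{theorem}

We now outline the argument. The first step is that one set of weights cancels the deviations in all markets at once.

\begin{lemma} \label{lem:recurrence}
Let $F:\R^D\to\R^D$ have a Lipschitz derivative near a zero $x^*$. Let $W$ be a subspace of dimension at most $m$ which $DF(x^*)$ maps onto itself. There are $q\in\R^{m+1}$ with $\sum_lq_l=1$ and $C>0$ with the following property. Suppose that $y^0\in x^*+W$ and $y^{j+1}=y^j+F(y^j)+\xi^j$ with $\|\xi^j\|\le\delta$. If $r=\|y^0-x^*\|$ and $\delta$ are sufficiently small, then
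$$\|y^j-x^*\|\le C(r+\delta)\quad(0\le j\le2m),\qquad \Big\|\sum_{l=0}^mq_ly^{j+l}-x^*\Big\|\le C(r^2+\delta)\quad(0\le j\le m).$$
\end{lemma}

A market generally cannot recover $q$, and different markets may choose very different weights. The central lemma shows that they still predict the right limit. For this reason we do not need the random perturbations that \citet{Izzo2021} use to identify their dynamics.

\begin{lemma} \label{lem:scalar}
Let $y^0,\ldots,y^{2m},y^*\in\R$, $B\ge1$ and $0<\omega\le1/e$. Suppose that some $q\in\R^{m+1}$ with $\sum_lq_l=1$ and $\|q\|\le B$ satisfies $|\sum_lq_ly^{j+l}-y^*|\le\omega$ for $0\le j\le m$. Suppose also that the number $s$ in Algorithm~\ref{alg:extrap} satisfies $s^2\le\omega$, and that $b(s)\ge B$ if $s>0$. Then the output satisfies
$$|y^+-y^*|\le4(m+1)^{3/2}B^2\phi(\omega).$$
\end{lemma}

Applying this in every coordinate shows that one cycle nearly squares the error.

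\begin{lemma} \label{lem:cycle}
In the setting of Lemma~\ref{lem:recurrence}, let $y^+$ be obtained by running Algorithm~\ref{alg:extrap} separately in each coordinate. There is a constant $C$ such that $\|y^+-x^*\|\le C\phi(r^2+\delta)$ for all sufficiently small $r$ and $\delta$.
\end{lemma}

Theorems~\ref{thm:local} and \ref{thm:gradual} follow by iterating Lemma~\ref{lem:cycle}. For Theorem~\ref{thm:global} we also need an alarm to reach every market.

\begin{lemma} \label{lem:alarm}
Under Assumptions~\ref{as:walras} and \ref{as:boundary} there is $\Lambda>0$ with the following property. If the goods in a nonempty proper subset $S$ have a common log price that exceeds every other log price by at least $\Lambda$, then $F_j(x)>1$ for some $j\notin S$.
\end{lemma}

For Theorem~\ref{thm:lower} we arrange the markets in a ring, so that an observation takes $n$ periods to reach the markets that can act on it. Complete proofs are in Appendix~\ref{app:proofs}.

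\section{AN EXAMPLE}
We illustrate the mechanism by a hand calculation in the economy of \citet{Scarf1960}, where
$$z_i(p)=\frac{p_{i-1}}{p_{i-1}+p_i}-\frac{p_{i+1}}{p_i+p_{i+1}}\qquad(i \bmod 3).$$
At $x^*=0$ the Jacobian acts by $(Jv)_i=(v_{i-1}-v_{i+1})/4$. On $\one^\perp$, the matrix $I+J$ has eigenvalues $1\pm\mathrm{i}\sqrt3/4$. Discrete t\^atonnement therefore spirals outward. To first order in $r$, one trajectory is
$$y^0=r(1,-1,0),\qquad y^1=r\big(\tfrac54,-\tfrac34,-\tfrac12\big),\qquad y^2=r\big(\tfrac{21}{16},-\tfrac5{16},-1\big).$$
The weights $q=(19,-32,16)/3$ give $\sum_lq_ly^l=0$ in each of the three markets. The cap admits these weights once $s\le10^{-3}$. By Theorem~\ref{thm:local}, cycles of four periods make the equilibrium asymptotically stable.

\section{CONCLUSION}
A price mechanism can be both decentralized and universal. The information that an auctioneer would get from the Jacobian is present, to the extent that each market needs it, in that market's recent history. We also determined the best possible local speed of such mechanisms up to a constant factor, which is about four for ET.

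The results have limitations. The markets need a common calendar and a bound on the number of goods. The neighborhood in Theorem~\ref{thm:local} can be very small when $N$ is large or the equilibrium is badly conditioned. The global phase is a random search that uses extreme prices as a signal, and it may take very long.

\subsection{Societal Impact}
These theorems say what is possible with local information. They do not show that actual markets behave this way, or that price setters would want to follow the rule. As in other t\^atonnement models, no trade takes place out of equilibrium. If it did, the prices posted during restarts could do serious harm.

\subsection{Future Work}
The main remaining question is whether the common calendar can be removed, since our analysis needs all markets to jump in the same period. It would also be useful to find the exact optimal doubling time, and to obtain neighborhoods of stability whose size is polynomial in $1/N$ and in the conditioning of the equilibrium.

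\appendix
\section{DERIVATION OF EXTRAPOLATED T\^ATONNEMENT} \label{app:derivation}
This appendix explains the rule in the affine case $F(x)=J(x-x^*)$ with $J$ invertible. Put $A=I+J$. T\^atonnement produces the excess demands $f^j=A^jf^0$. If $A$ is stable, waiting moves the prices to
$$y^0+\sum_{j\ge0}A^jf^0=y^0+(I-A)^{-1}f^0=x^*.$$
\citet{Izzo2021} sum a geometric series of this kind after estimating the matrix. The last equality holds whether or not the series converges.

A single market cannot estimate $A$. Let $\chi$ be the characteristic polynomial of $A$, and write $\chi(\lambda)/\chi(1)=\sum_lq_l\lambda^l$. By the Cayley--Hamilton theorem $\sum_lq_l(I-A^l)=I$, so
$$(I-A)^{-1}=\sum_lq_l(I+A+\cdots+A^{l-1})\qquad\text{and}\qquad x^*=\sum_lq_ly^l.$$
The weights are scalars, so this formula can be evaluated in each market separately. They also satisfy $\sum_lq_lf^{j+l}=0$ for all $j$. Algorithm~\ref{alg:extrap} fits one coordinate of these equations.

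\section{PROOFS FOR \S\ref{sec:theory}} \label{app:proofs}

\subsection{Properties of the Cap}
Since $b\ge1$ is nonincreasing, we have
\begin{equation} \label{eq:phi1}
s\le\phi(s),\qquad \phi(Cs)\le C\phi(s)\ \text{ for }C\ge1,\qquad \phi(s+s')\le\phi(s)+\phi(s').
\end{equation}
For $s=e^{-u}\le1$ we have $\phi(s)=e^{-u+\sqrt u}$, so $\phi$ is increasing on $[0,1/e]$. The inequalities $\sqrt u\le(u+1)/2$ and $\sqrt u\le u/4+1$ give
\begin{equation} \label{eq:phi2}
\phi(s)\le2s^{1/2}\quad\text{and}\quad\phi(s)\le3s^{3/4}\qquad(0\le s\le1).
\end{equation}

\subsection{Analysis of One Cycle}

\begin{proof}[Proof of Lemma~\ref{lem:recurrence}]
Let $J=DF(x^*)$ and $A=I+J$, and let $\chi$ be the characteristic polynomial of $A|_W$. Since $J|_W$ is invertible, $\chi(1)\ne0$. Let $q$ be the coefficient vector of $\chi/\chi(1)$, padded with zeros. Then $\sum_lq_l=1$, and $\sum_lq_lA^l$ vanishes on $W$.

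Near $x^*$ we have $\|F(x)\|\le L\|x-x^*\|$ and $\|F(x)-J(x-x^*)\|\le L\|x-x^*\|^2$ for some $L$. Put $v^j=y^j-x^*$. Then $\|v^{j+1}\|\le(1+L)\|v^j\|+\delta$. For small $r+\delta$, induction shows that the iterates stay in this neighborhood and $\|v^j\|\le C_1(r+\delta)$ for $j\le2m$. Hence
$$\|v^{j+1}-Av^j\|\le LC_1^2(r+\delta)^2+\delta\le C_2(r^2+\delta).$$
Unrolling gives $\|v^j-A^jv^0\|\le C_3(r^2+\delta)$ for $j\le2m$. Because $v^0\in W$,
$$\sum_lq_ly^{j+l}-x^*=\sum_lq_l\big(v^{j+l}-A^{j+l}v^0\big)\qquad(0\le j\le m),$$
and the second bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Let $\nu=\sqrt{m+1}$, so that $\|c\|_1\le\nu\|c\|$ on $\R^{m+1}$. For any $c$ with $\sum_lc_l=1$, define
$$Y_j(c)=\sum_{l=0}^mc_ly^{j+l}\qquad(0\le j\le m).$$
Then $Y_{j+1}(c)-Y_j(c)=(\Hk c)_j$, so $|Y_j(c)-Y_0(c)|\le\nu\|\Hk c\|$. Exchanging the order of summation gives $\sum_jq_jY_j(c)=\sum_lc_lY_l(q)$. Since both sets of weights sum to one,
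$$Y_0(c)-y^*=\sum_jq_j\big(Y_0(c)-Y_j(c)\big)+\sum_lc_l\big(Y_l(q)-y^*\big).$$
By hypothesis $|Y_l(q)-y^*|\le\omega$ for every $l$. Therefore
\begin{equation} \label{eq:key}
|Y_0(c)-y^*|\le\nu^2B\|\Hk c\|+\nu\|c\|\omega.
\end{equation}
The same hypothesis gives $\|\Hk q\|\le2\nu\omega$.

\paragraph{Case 1: $s\ge\omega$.} Let $c$ be the vector chosen by the algorithm, so that $y^+=Y_0(c)$. Since $b(s)\ge B$, the vector $q$ is feasible. Thus $\|\Hk c\|\le\|\Hk q\|+s^2B\le(2\nu+B)\omega$. Also $\|c\|\le b(s)\le b(\omega)$. By \eqref{eq:key},
$$|y^+-y^*|\le\nu^2B(2\nu+B)\omega+\nu\phi(\omega)\le4\nu^3B^2\phi(\omega).$$

\paragraph{Case 2: $s<\omega$.} Apply \eqref{eq:key} to $c=(1,0,\ldots,0)$, for which $\|\Hk c\|\le\nu s$. This gives $|y^0-y^*|\le(\nu^3B+\nu)\omega$. By \eqref{eq:jump} and the monotonicity of $\phi$ on $[0,1/e]$, we have $|y^+-y^0|\le\nu^3\phi(\omega)$. The sum is at most $3\nu^3B\phi(\omega)$.
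\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
If $r=\delta=0$, nothing moves. Otherwise take $q$ and $C\ge1$ from Lemma~\ref{lem:recurrence}, and put $B=\max\{1,\|q\|\}$ and $\omega=8C^2(r^2+\delta)$. In each coordinate $s\le2C(r+\delta)$, so $s^2\le\omega$ when $\delta\le1$. For small $r$ and $\delta$ we also have $\omega\le1/e$, and $b(s)\ge B$ if $s>0$. Lemma~\ref{lem:scalar} therefore applies in each coordinate $i$ with $y^*=x_i^*$. By \eqref{eq:phi1}, $\phi(\omega)\le8C^2\phi(r^2+\delta)$.
\end{proof}

\subsection{Local Stability}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $p^*=e^{x^*}$, $J=DF(x^*)$ and $W=(p^*)^\perp$. Differentiating the identities in Assumption~\ref{as:walras} at the equilibrium gives $J\one=0$ and $(p^*)^\top J=0$. By regularity, $J$ has kernel $\R\one$ and range $W$. Since $p^*$ is positive, $\one\notin W$. So $J$ maps $W$ onto itself, and $\dim W=N-1\le m$.

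Let $P$ be the projection onto $W$ along $\one$. The starting point of any cycle can be written as $y^0=x^*+\alpha\one+v$ with $v=P(y^0-x^*)$, and $\|v\|\le\|P\|\dist(y^0,x^*)$. Adding $\alpha\one$ to all prices leaves the observations unchanged and shifts the whole cycle by $\alpha\one$. We may therefore apply Lemmas~\ref{lem:recurrence} and \ref{lem:cycle} with $\alpha=0$.

Number the cycles from $0$, and let $R_k$ be the value of $\dist(\cdot,x^*)$ at the start of cycle $k$, so that $R_0=r$. As long as $R_k$ and $\delta$ are small, the lemmas give
\begin{equation} \label{eq:rec}
R_{k+1}\le C\phi(R_k^2+\delta),\qquad \dist(x(t),x^*)\le C(R_k+\delta)\ \text{ throughout cycle }k.
\end{equation}
By \eqref{eq:phi1} and \eqref{eq:phi2}, we can choose $r_0$ so that $R_k\le r_0$ implies $R_{k+1}\le R_k/2+C\phi(\delta)$. Choose $\delta_0$ small enough for the lemmas and so that $C\phi(\delta)\le r_0/2$ for all $\delta\le\delta_0$. Then $R_k\le r_0$ and $R_k\le2^{-k}r+2C\phi(\delta)$ for all $k$. This proves (b).

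For (a), let $\delta=0$. If some $R_k$ is zero, prices never move again, so we need only consider indices with $R_k>0$. Put $a_k=\log(1/R_k)$. After decreasing $r_0$, we have $a_k\ge144$ and, by \eqref{eq:rec},
$$a_{k+1}\ge2a_k-\sqrt{2a_k}-\log C\ge2a_k\big(1-a_k^{-1/2}\big)\ge\tfrac32a_k.$$
Hence $\sum_ja_j^{-1/2}\le6a_0^{-1/2}\le1/2$, and
$$a_k\ge2^ka_0\prod_{j<k}\big(1-a_j^{-1/2}\big)\ge2^{k-1}a_0.$$
Thus $R_k\le\min\{r,r^{2^{k-1}}\}$, and \eqref{eq:rec} gives the stated bound. By the two lemmas, the prices move by $O(R_k)$ in norm during cycle $k$, including the final jump. These movements are summable, so $x(t)$ converges.

For a zero with invertible Jacobian, the same proof applies with $W=\R^D$ and no shift.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gradual}]
Within a cycle, the pair $(x,\mu)$ follows t\^atonnement for the map
$$\widetilde F(x,\mu)=\big(\eta G(x,\mu),\ M(x,\mu)-\mu\big).$$
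At $(x^*,\mu^*)$, the block $\partial_2M-I$ of $D\widetilde F$ is invertible, and its Schur complement is $\eta$ times the long-run Jacobian. So $D\widetilde F$ is invertible, and Lemma~\ref{lem:cycle} applies with $W=\R^{N-1+d}$. Extrapolation acts on each coordinate separately, so the markets compute exactly the $x$-coordinates of the point $y^+$ in that lemma.

Take a ball around $(x^*,\mu^*)$ on which $\|\partial_2M\|\le\lambda<1$ and the partial derivatives of $G$ and $M$ have norm at most $L\ge1$. Put $a=2L/(1-\lambda)$ and $V=\max\{a\|x-x^*\|,\|\mu-\mu^*\|\}$. One t\^atonnement step $(x,\mu)\mapsto(x',\mu')$ satisfies
$$\|\mu'-\mu^*\|\le(\lambda+L/a)V=\tfrac{1+\lambda}2V,\qquad a\|x'-x^*\|\le(1+2aL\eta)V.$$
Let $\eta$ be small enough that $\kappa=\frac{1+\lambda}2(1+2aL\eta)^{2m}<1$, and consider a cycle that starts with $V=V_0$ small. Throughout the cycle $V\le2V_0$, and at its end $\|\mu-\mu^*\|\le\kappa V_0$. By Lemma~\ref{lem:cycle} and \eqref{eq:phi2}, the extrapolated prices satisfy $a\|x-x^*\|\le C_\eta V_0^{3/2}\le\kappa V_0$. So $V$ contracts by the factor $\kappa$ in every cycle.
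\end{proof}

\subsection{Global Convergence}

\begin{proof}[Proof of Lemma~\ref{lem:alarm}]
Suppose not. There are finitely many subsets, so by homogeneity we obtain one set $S$ and a sequence of price vectors with $p_i=1$ on $S$, $p_j\to0$ off $S$, and $z_j(p)\le1$ off $S$. Let $-K\le0$ be a lower bound on the coordinates of $z$. For $i\in S$, Assumption~\ref{as:walras} gives $z_i(p)=-\sum_{j\ne i}p_jz_j(p)\le NK$. Thus $\max_iz_i(p)$ stays bounded, contradicting Assumption~\ref{as:boundary}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Fix a regular equilibrium $x^*$. Let $y_k\in\R^N$ be the vector of prices produced by the extrapolation in cycle $k$.

\paragraph{Claim 1: there are no alarms near $x^*$.} Suppose that a cycle starts with all tolerances equal to $1$ and $\dist(\cdot,x^*)=r\le r_0$. For small $r_0$, the trajectory of ET from this point is never clipped. By the proof of Theorem~\ref{thm:local}, its $j$-th extrapolated point has $\|F\|\le C2^{-j}r$, which for small $r_0$ is below the tolerance $2^{1-j}$. By induction no market is ever alarmed, and the check periods just repeat the extrapolated prices. This also proves the last sentence of the theorem.

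\paragraph{Claim 2: in late cycles, either all markets restart or none does.} Clipping gives $s\le1$. By \eqref{eq:jump} and \eqref{eq:phi2}, each extrapolated price is then within $2m\sqrt{m+1}$ of the price at the start of its cycle. Restarts before cycle $k$ land in $[-k,k]$. Hence
$$\|y_k\|_\infty\le\|x(0)\|_\infty+k+2m\sqrt{m+1}\,k\le k^2-\Lambda$$
for all $k\ge k_0$, where $k_0$ is deterministic. Consider such a cycle. If no market is alarmed in the first check period, the same prices are posted in the other check periods, so no alarm occurs. Otherwise, since tolerances are at most $1$, Lemma~\ref{lem:alarm} shows that each later check period alarms a new market until none is left. There are $m\ge N-1$ such periods.

\paragraph{Claim 3: there are finitely many restarts.} Increase $k_0$ so that $(-k_0,k_0)^N$ contains the ball of radius $r_0$ around $x^*$. Let $\pi_0>0$ be the standard Gaussian measure of this ball. By Claim 2, a restart in a cycle $k\ge k_0$ resets all tolerances and redraws all prices. Conditionally on the past, the new prices lie in the ball with probability $\pi_0$, and by Claim 1 no restart follows in that case. So the probability of more than $j$ restarts from cycle $k_0$ on is at most $(1-\pi_0)^j$.

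\paragraph{Convergence.} After the last restart, $\|F(y_k)\|_\infty\le\min\{1,C2^{-k}\}$ for a random constant $C$. Assumption~\ref{as:boundary} then implies that $\dist(y_k,0)$ is bounded. Since steps are clipped, all later prices lie in a set $\{x:\dist(x,0)\le R\}$. This set is convex and $DF$ is bounded on it by homogeneity, so $F$ is $L$-Lipschitz there for some $L$. Each t\^atonnement step therefore multiplies $\|F\|$ by at most $1+L$, and all observations in cycle $k$ are $O(2^{-k})$. By \eqref{eq:jump} and \eqref{eq:phi2}, the prices move by $O(2^{-k/2})$ in that cycle. So they converge to some $x^\infty$, and $F(x^\infty)=0$. Clipping is eventually inactive. If $x^\infty$ is regular, Theorem~\ref{thm:local}(a) applies from some cycle on and gives the rate, since cycles have $3m+1$ periods.
\end{proof}

\subsection{The Lower Bound}
The proof combines two familiar devices: a delay caused by distance in a network, as in \citet{Scaman2017}, and perturbations that vanish at all earlier queries, as in \citet{BWW1973}.

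\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a family of economies indexed by a function $g$, and then choose $g$ at random.

\paragraph{The economies.} Group the goods into pairs $(a,a')$ for $a=1,\ldots,n$, with indices taken modulo $n$, and put $w_a=\log(p_a/p_{a'})$. Fix a smooth bounded function $\sigma$ with $\sigma(w)=w$ on $[-1,1]$. Let $g\in C^2(\R)$ satisfy $|g|,|g'|\le1/2$. Set $h_1=g(w_n)$ and $h_a=\sigma(w_{a-1})$ for $2\le a\le n$, and define
$$z_a=e^{h_a-w_a}-1,\qquad z_{a'}=e^{w_a}-e^{h_a}+\frac{p_{(a-1)'}}{p_{a'}}-1.$$
If $N$ is odd, put the extra good $0$ in the first group, set $z_0=p_{1'}/p_0-1$, and add $p_0/p_{1'}-1$ to $z_{1'}$.

The function $z$ is $C^2$, homogeneous and bounded below. Group $a$ contributes $p_{(a-1)'}-p_{a'}$ to $p^\top z$, and these terms sum to zero. If $z$ is bounded above along a sequence of prices, then so are $|w_a|$ and $p_{(a-1)'}/p_{a'}$ for all $a$, and $|\log(p_0/p_{1'})|$ if present. Then all price ratios are bounded. Thus Assumptions~\ref{as:walras}--\ref{as:boundary} hold.

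At an equilibrium $w_a=h_a$ for all $a$. So every $w_a$ equals the unique fixed point $w^*$ of $g$, and the primed goods (and good $0$) all have the same price. Conversely, such prices form an equilibrium. If $\dot x$ is in the kernel of the Jacobian there, then $\dot w_1=g'(w^*)\dot w_n$ and $\dot w_a=\dot w_{a-1}$ for $a\ge2$. Hence $\dot w=0$, and the remaining equations force $\dot x\in\R\one$. So the equilibrium is regular. Note also that $|w_n-w^*|\le\sqrt2\dist(x,x^*)$.

\paragraph{The delay.} Fix the seed, and call $w_n(t)$ the \emph{query} of period $t$. Suppose that $\tilde g$ agrees with $g$ at all queries made before period $t$ in the run on $g$. By induction on time, the runs on $g$ and $\tilde g$ have the same prices through period $t$. For $a\ge2$, the observations of group $a$ are a fixed function of the prices of groups $a-1$ and $a$. So if the prices of group $a-1$ agree in the two runs through period $t+a-2$, those of group $a$ agree through period $t+a-1$. Thus the queries agree through period $t+n-1$.

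Call the periods $kn,\ldots,kn+n-1$ \emph{block} $k$. We have shown that the queries of block $k$ are determined by the seed and the values of $g$ at the queries of earlier blocks.

\paragraph{A random choice of $g$.} Fix a smooth $\beta:\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let $K\ge1$ bound $|\beta'|$ and $|\beta''|$. For $k\ge0$ define
$$\e_k=\frac{\gamma\,2^{-k}}{4Kn},\qquad\rho_0=1,\qquad u_k=\e_k\rho_k^2,\qquad\rho_{k+1}=\e_ku_k.$$
Let $\theta_0,\theta_1,\ldots$ be uniform on $[-1,1]$, independent of each other and of the seed. Put $\zeta_k=\sum_{j<k}u_j\theta_j$ and $I_k=(\zeta_k-\rho_k,\zeta_k+\rho_k)$, and define
$$g_k(w)=\sum_{j<k}u_j\theta_j\,\beta\Big(\frac{w-\zeta_j}{\rho_j}\Big),\qquad g=\lim_{k\to\infty}g_k.$$
The $j$-th term and its first two derivatives are bounded by $K\e_j$, and $\sum_jK\e_j\le1/2$. So $g$ and all the $g_k$ are admissible.

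Since $u_k\le\rho_k/4$ and $\rho_{k+1}\le u_k/4$, the intervals $I_k$ are nested, and $\zeta=\lim_k\zeta_k$ satisfies $|\zeta-\zeta_k|\le\rho_k/2$ for all $k$. It follows that $g=g_k$ outside $I_k$. It also follows that $g(\zeta)=\sum_ju_j\theta_j=\zeta$, so $w^*=\zeta$.

Let $Q_k$ be the set of queries in block $k$ of the run on $g_k$. It has at most $n$ points and depends only on the seed and $\theta_0,\ldots,\theta_{k-1}$. Given these, $\zeta_{k+1}$ is uniform on an interval of length $2u_k$. Hence
$$\mathbb P(Q_k\cap I_{k+1}\ne\emptyset)\le n\rho_{k+1}/u_k=n\e_k.$$
By a union bound, with probability at least $1-\gamma$ we have $Q_k\cap I_{k+1}=\emptyset$ for every $k$.

On this event, the queries in block $k$ of the run on $g$ are exactly $Q_k$. Indeed, suppose that this holds for all blocks $j<k$. The queries of block $j$ lie outside $I_{j+1}\supseteq I_k$, so $g$ and $g_k$ agree at them, and the delay property gives the claim for block $k$. Consequently $|w_n(t)-w^*|\ge\rho_{k+1}/2$ throughout block $k$.

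Finally, $\rho_{k+1}=\e_k^2\rho_k^2$ gives
$$\log(1/\rho_k)=2^k\sum_{j<k}2^{-j}\log(1/\e_j)\le C'2^k,$$
where $C'$ depends only on $N$ and $\gamma$. As $k\le t/n$ in block $k$, the bound in the theorem holds for all $t$ with probability at least $1-\gamma$ over the seed and $g$. By Fubini's theorem, it holds with probability at least $1-\gamma$ over the seed for some fixed $g$.
\end{proof}

\end{document}
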